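# The Optimal Rate of Deterministic Orbit Methods for the Equilibrium Problem over the Fixed Point Set of a Nonexpansive Semigroup in Finite Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study strongly monotone equilibrium problems over the fixed point set of a nonexpansive semigroup on $\mathbb R^d$, $d\ge2$. The algorithm of Hai and Thuy averages one orbit per iteration. We determine what can be achieved by any deterministic method that sees one complete orbit per iteration. For normalized problems and $\varepsilon<10^{-6}$, the number of orbits necessary and sufficient to locate the solution within $\varepsilon$ is of order $d\ln(1+1/(d\varepsilon^2))$. Linear convergence is attainable, and the best factor is $\exp(-\Theta(1/d))$. For each method, the gradient flow of one $C^\infty$ convex function gives a geometric lower bound at every iteration. Hence no such method converges superlinearly on all problems, even in the plane.

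**Keywords:** equilibrium problem, nonexpansive semigroup, bilevel optimization, gradient flow, oracle complexity.

**AMS Subject Classification:** 47H20; 47J25; 65K10; 90C25; 90C60.

## 1 Introduction

Let $\{T(t)\}_{t\ge0}$ be a nonexpansive semigroup on $\mathbb R^d$ with a nonempty set $\Omega$ of common fixed points, and let $f$ be a strongly monotone equilibrium bifunction. We are concerned with the problem

$$\text{find } x^*\in\Omega \text{ such that } f(x^*,y)\ge0\quad\forall y\in\Omega. \tag{1.1}$$

The simplest case is $f_0(x,y):=\langle x,y-x\rangle$, for which $x^*$ is the point of $\Omega$ of least norm. If the semigroup is the gradient flow of a convex function, then $x^*$ is its minimum-norm minimizer.

Equilibrium problems over the fixed points of one mapping were treated by Iiduka and Yamada [11] and by Hai [8]. For semigroups, Hai and Thuy [9] proposed the iteration

$$y^k=\frac1{s_k}\int_0^{s_k}T(t)x^k\,\mathrm dt,\qquad x^{k+1}=\operatorname*{argmin}_y\Big\{\lambda_kf(y^k,y)+\tfrac12\|y-y^k\|^2\Big\}, \tag{1.2}$$

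where $\lambda_k\in(0,1)$, $\lambda_k\to0$, $\sum\lambda_k=\infty$ and $s_k\to\infty$. Under Lipschitz-type and further parameter conditions, they proved weak convergence in Hilbert space. The mean of an orbit takes the place of the projection onto $\Omega$.

This substitution has a cost. For $f=f_0$ we have $x^{k+1}=(1-\lambda_k)y^k$, so

$$\lambda_k\|x^*\|\le\|x^k-x^*\|+\|x^{k+1}-x^*\|.$$

Unless $x^*=0$, the errors are not summable, whereas one projection would solve the problem. It is natural to ask how far (1.2) can be improved by making better use of the orbits.

The known estimates do not settle this. Park and Ryu [16] found the optimal rate for the fixed point residual of a nonexpansive mapping in high dimension. Barros et al. [2] bounded the distance to the nearest fixed point for Halpern's iteration with projection-type operators, obtaining $O(k^{-1/2})$ under a linear error bound. Zhang et al. [18] showed that zero-respecting first-order methods have no dimension-free guarantee for approximating the optimal value of a convex simple bilevel problem.

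The closest result is the theorem of Nemirovski and Yudin [14] that convex minimization in $\mathbb R^d$ to high accuracy takes of order $d\ln(1/\varepsilon)$ calls to a local oracle. An orbit, however, is not local information. One orbit of a gradient flow contains a continuum of gradients and leads to an exact minimizer.

We allow a deterministic method to know $f$ completely and to observe entire orbits from adaptively chosen points. Let $E(N,d)$ be the least worst-case distance to $x^*$ attainable with $N$ orbits, over the normalized problems of Assumption 2.1. We prove that, for all $d\ge2$ and $N\ge0$,

$$\frac{10^{-6}\exp(-22N/d)}{\sqrt{\min\{N+1,d\}}}\ \le\ E(N,d)\ \le\ \frac{5\exp(-N/(5d))}{\sqrt{\min\{N+1,d\}}}. \tag{1.3}$$

The main contribution is the lower bound for $N$ larger than $d$, where new information can no longer be hidden in unexplored directions. It holds for $f_0$ and gradient flows of $C^\infty$ convex functions. It would fail for real analytic functions, and it fails for $d=1$.

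Section 2 fixes the model and lists the results that we quote. Section 3 shows how to add a constraint to a gradient flow without disturbing orbits already observed. The lower bound is proved in Section 4 and the upper bound in Section 5.

## 2 Preliminaries

We write $P_C$ for the metric projection onto a closed convex set $C$, and $r^+=\max\{r,0\}$.

**Definition 1.** A *nonexpansive semigroup* is a family $\{T(t)\}_{t\ge0}$ of $1$-Lipschitz self-mappings of $\mathbb R^d$ such that $T(0)=I$, $T(s+t)=T(s)T(t)$, and every *orbit* $t\mapsto T(t)x$ is continuous.

If a smooth convex function $\varphi$ has a minimizer, the equation $\dot x=-\nabla\varphi(x)$ defines such a semigroup, with $\Omega=\operatorname{argmin}\varphi$.

**Assumption 2.1.**

**(A1)** The bifunction $f:\mathbb R^d\times\mathbb R^d\to\mathbb R$ satisfies $f(x,x)=0$ and $f(x,y)+f(y,x)\le-\gamma\|x-y\|^2$, where $\gamma>0$.

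**(A2)** Each $f(x,\cdot)$ is convex, each $f(\cdot,y)$ is upper semicontinuous, and $\Omega\neq\emptyset$.

**(A3)** There is $a^*\in\partial f(x^*,\cdot)(x^*)$ with $\langle a^*,y-x^*\rangle\ge0$ for all $y\in\Omega$ and $\|a^*\|\le\gamma$.

Condition (A3) only fixes the unit of length. Since $x^*$ minimizes $f(x^*,\cdot)$ on the closed convex set $\Omega$, a subgradient with the first property always exists. If its norm is at most $G$, rescaling multiplies all our bounds by $G/\gamma$. For $f_0$ we have $\gamma=1$, and (A3) says that $\|x^*\|\le1$. The bifunction $f_0$ also meets all the conditions imposed on $f$ in [9].

**Definition 2.** An *orbit method* is a deterministic rule that is given $f$ and $\gamma$ and chooses query points one after another. After each query it receives the whole orbit of that point. After $N=0,1,2,\dots$ orbits it announces a point $\hat x^N$. We put

$$E(N,d):=\inf\sup\|\hat x^N-x^*\|,$$

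where the infimum is over orbit methods and the supremum is over problems satisfying Assumption 2.1.

Iteration (1.2) is an orbit method for every choice of its parameters. We shall use four published results.

**Lemma 1.** [1] *If $\Omega\ne\emptyset$, then for every $x\in\mathbb R^d$ the limit $T_\infty x:=\lim_{s\to\infty}s^{-1}\int_0^sT(t)x\,\mathrm dt$ exists and belongs to $\Omega$.*

Clearly $\|T_\infty x-p\|\le\|x-p\|$ for all $p\in\Omega$.

**Lemma 2.** [3, 5] *Let $C$ be nonempty, closed and convex. Let $F$ satisfy $F(x,x)=0$ and $F(x,y)+F(y,x)\le0$. Suppose that $F$ is upper semicontinuous in its first variable, and convex and lower semicontinuous in its second. For every $r>0$ and $y\in\mathbb R^d$ there is a unique $z\in C$ with*

$$rF(z,v)+\langle z-y,v-z\rangle\ge0\quad\forall v\in C.$$

Taking $F=f-\gamma f_0$, $r=1/\gamma$ and $y=0$ shows that $f$ has a unique equilibrium on each such $C$. For $F=f$, $C=\mathbb R^d$ and $r=\mu/\gamma$, we denote $z$ by $J_\mu y$.

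**Lemma 3.** [7, 13] *For a probability measure on $\mathbb R^d$ with a log-concave density, every closed half-space containing the barycentre has measure at least $1/\mathrm e$.*

**Lemma 4.** [17] *If $Z$ is a standard Gaussian vector and $a_1,\dots,a_m$ are unit vectors, then*

$$\mathbb P\big(|\langle a_k,Z\rangle|\le2\ \text{for all }k\big)\ge\prod_{k=1}^m\mathbb P\big(|\langle a_k,Z\rangle|\le2\big)\ge0.95^m.$$

## 3 Adding a constraint to a gradient flow

Controlling a convex function through nested sublevel sets is a known way to build counterexamples; see Bolte and Pauwels [4]. We need a version that preserves finitely many orbits exactly. It uses the standard regularized maximum [6].

Fix a unit vector $u$ and put

$$\Gamma:=\{a\ne0:\langle a,u\rangle\ge\tfrac34\|a\|\}.$$

This cone is convex, and any two of its elements have a positive inner product. Let $\mathcal G$ be the class of convex $C^\infty$ functions $g$ for which $-\nabla g$ takes its values in a compact subset of $\Gamma$.

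Let $g\in\mathcal G$. If $g(x)>0$, the solution of $\dot\xi=-\nabla g(\xi)$, $\xi(0)=x$, reaches $\{g=0\}$ in finite time. We call this compact curve the *arc* of $x$ and denote its *endpoint* by $\ell_g(x)$. If $g(x)\le0$, the arc is $\{x\}$ and $\ell_g(x)=x$.

Put $\theta(s)=\int_0^s\exp(-1/r)\,\mathrm dr$ for $s>0$ and $\theta(s)=0$ for $s\le0$. Then $\theta\circ g$ is convex and $C^\infty$, and its set of minimizers is $\{g\le0\}$. The orbit of $x$ under its gradient flow runs along the arc of $x$.

Finally, fix a convex $C^\infty$ function $\kappa$ with $\kappa(r)=r^+$ for $|r|\ge1$. Then $0\le\kappa'\le1$ and $r^+\le\kappa(r)\le r^++1$.

**Proposition 1.** *Let $g\in\mathcal G$, and let $\chi$ be affine with $a:=-\nabla\chi\in\Gamma$. For $0<\delta<1$ put*

$$g_\delta:=g+\delta^2\kappa\big((\delta\chi-g)/\delta^2\big).$$

*Then $g_\delta\in\mathcal G$, and the following statements hold.*

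(a) *We have $g_\delta\ge\max\{g,\delta\chi\}$. If $g<0$ and $\chi<0$ on a compact set, then $g_\delta<0$ there for all small $\delta$.*

(b) *If $\chi(\ell_g(x))<0$, then for all small $\delta$ the point $x$ has the same arc for $g_\delta$ as for $g$, and $\theta\circ g_\delta=\theta\circ g$ near this arc.*

(c) *For every $x$, we have $\ell_{g_\delta}(x)\to P_{\{\chi\le0\}}(\ell_g(x))$ as $\delta\to0$.*

(d) *As $\delta\to0$, we have $\theta\circ g_\delta\to\theta\circ g$ with all derivatives, uniformly on compact sets.*

*Proof.* The function $(s,t)\mapsto s+\delta^2\kappa((t-s)/\delta^2)$ is convex and nondecreasing in each variable, so $g_\delta$ is convex. Moreover,

$$-\nabla g_\delta=-\omega\nabla g+(1-\omega)\delta a,\qquad \omega:=1-\kappa'\big((\delta\chi-g)/\delta^2\big)\in[0,1]. \tag{3.1}$$

Hence $g_\delta\in\mathcal G$.

(a) This follows from $\max\{g,\delta\chi\}\le g_\delta\le\max\{g,\delta\chi\}+\delta^2$.

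(b) If $g(x)<0$, apply (a) to a small ball around $x$. Otherwise $g\ge0$ on the arc, with equality only at $y=\ell_g(x)$. On the compact part of the arc where $\chi\ge\chi(y)/2$, the function $g$ is bounded below by a positive constant. On the remaining part, $\delta\chi-g\le\delta\chi(y)/2$. So for small $\delta$ we have $\delta\chi-g<-\delta^2$ on the whole arc, and $g_\delta=g$ near it.

(c) Put $y=\ell_g(x)$ and $B=|\chi(x)|+1$. Let $x_\delta$ be the first point of the $g$-arc of $x$ at which $g\le B\delta$. Then $x_\delta\to y$. Since $\chi$ decreases along this arc, we have $\delta\chi-g\le-\delta<-\delta^2$ before $x_\delta$. Thus the two arcs agree up to $x_\delta$.

Consider the rest of the $g_\delta$-arc, which may have zero length. Along it, (3.1) gives

$$\frac{\mathrm d}{\mathrm dt}g\le-\omega\inf\|\nabla g\|^2,\qquad \frac{\mathrm d}{\mathrm dt}\chi\le-(1-\omega)\delta\|a\|^2.$$

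While the point moves, $g_\delta\ge0$. Where $\omega>0$ we have $g_\delta\le g+\delta^2$, so $g\ge-\delta^2$. Where $\omega<1$ we have $g_\delta\le\delta\chi+\delta^2$, so $\chi\ge-\delta$. Integration therefore yields

$$\int\omega\,\mathrm dt\le\frac{B\delta+\delta^2}{\inf\|\nabla g\|^2},\qquad t_\delta:=\delta\int(1-\omega)\,\mathrm dt\le\frac{(\chi(x_\delta)+\delta)^+}{\|a\|^2}.$$

As $\nabla g$ is bounded, $\ell_{g_\delta}(x)=y+t_\delta a+o(1)$. By (a), $\chi\le0$ at this point, so $t_\delta\|a\|^2\ge\chi(y)^+-o(1)$. Hence $t_\delta\to\chi(y)^+/\|a\|^2$, as required.

(d) The functions agree on the open set $\{\delta\chi-g<-\delta^2\}$. At the other points of a given compact set, $g\le g_\delta\le C\delta$ for some constant $C$. On that compact set, the derivatives of $g_\delta$ of order $j$ are $O(\delta^{-2j})$. On $(-\infty,C\delta]$, the function $\theta$ and each of its derivatives are $O(\delta^k)$ for every $k$. The chain rule finishes the proof. □

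## 4 Lower bound for orbit methods

**Theorem 1.** *Let $d\ge2$, and let $n$ be a positive integer such that $n=1$ or $2n+1\le d$. For every orbit method there is a convex function $\varphi\in C^\infty(\mathbb R^d)$ whose gradient flow, together with $f_0$, satisfies Assumption 2.1, and on which*

$$\|\hat x^N-x^*\|\ge\frac{10^{-6}}{\sqrt n}\,200^{-\lfloor N/n\rfloor}\qquad\text{for all }N\ge0. \tag{4.1}$$

We build $\varphi$ while answering the queries. This adversary argument, and the rule of cutting along the largest unused coordinate, come from [14]. The additional difficulty here is that every answer ends at a point that must remain feasible forever. We therefore use pairs of cuts that carry each endpoint beyond the reach of all later cuts.

*Proof.* Fix a subspace $V\ni u$ of dimension $n+1$ and put $W=V^\perp$. If $n\ge2$, then $\dim W\ge n$.

At each moment there is a current function $g\in\mathcal G$, initially $g(x)=\frac12-\langle u,x\rangle$. Given a query $x$, we first update $g$ and then return the orbit of $x$ under the gradient flow of $\theta\circ g$. Its endpoint $\ell_g(x)$ is from then on called *recorded*.

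Stage $j=0,1,\dots$ answers the queries numbered $jn+1,\dots,jn+n$. It uses the numbers

$$\sigma=\frac{200^{-j}}{10},\qquad w=\frac{\sigma}{2000n},$$

a centre $c\in V$, and an orthonormal basis $e_0,\dots,e_n$ of $V$ with $e_0=c/\|c\|$. The first centre is $\frac34u$. At the end of a stage the centre will move by at most $5\sqrt{2n}\,w$. All centres thus lie within $10^{-3}$ of $\frac34u$, so that $\frac12\le\|c\|\le1$ and $\|e_0-u\|\le10^{-2}$.

Define a height, a seminorm and a norm by

$$h(x)=\frac{\langle e_0,x-c\rangle}{\sigma},\qquad [x]=\max\Big\{\max_{1\le i\le n}|\langle e_i,x\rangle|,\ \|P_Wx\|\Big\},\qquad |x|_*=\max\Big\{\frac{|\langle e_0,x\rangle|}{\sigma},\ [x]\Big\}.$$

Note that $[c]=0$ and $\|P_Vx\|\le\sqrt{2n}\,|x|_*$. At the start of each stage we require:

**(I1)** $g(x)<0$ whenever $|x-c|_*\le6w$;

**(I2)** $h(y)>3[y]$ for every recorded point $y$.

Both conditions hold at stage $0$.

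Every constraint used in the stage has the form

$$\chi(x)=\langle v,x\rangle-\beta-h(x),\qquad\text{where }\beta\ge0,\quad\|v\|\le3,\quad|\langle v,\cdot\rangle|\le3[\,\cdot\,]. \tag{4.2}$$

The vector $-\sigma\nabla\chi=e_0-\sigma v$ is within $0.31$ of $u$, so $-\nabla\chi\in\Gamma$. By (I2), $\chi$ is negative at all points recorded in earlier stages.

To *impose* $\chi$ means to replace $g$ by $g_\delta$. We do this only when $\chi$ is negative at all recorded points. By Proposition 1 and (I1), we can and do take $\delta$ so small that:

1. all orbits already returned, and their endpoints, remain unchanged;
2. the new $g$ is negative on the compact set
$$S=\{x:|x-c|_*\le6w,\ \chi(x)\le-w/5\text{ for all }\chi\text{ imposed so far in this stage}\};$$
3. if this is the $m$-th constraint of the whole construction, then $\theta\circ g$ changes by at most $2^{-m}$ in the $C^m$ norm on the ball $\{\|x\|\le m\}$.

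**Claim 1.** *The queries of the stage can be answered so that every recorded point $y$ satisfies*

$$h(y)\ge\max\{-2w,\ [y]-14w\}, \tag{4.3}$$

*and so that, for some signs $s_1,\dots,s_n$, every constraint of the stage is at most $-w$ on the cube*

$$K=\{x\in V:\ h(x)=-3w,\ -5w\le s_i\langle e_i,x\rangle\le-4w\ \ (1\le i\le n)\}.$$

Points recorded in earlier stages satisfy (4.3) by (I2).

Let $D$ consist of $\pm e_1,\dots,\pm e_n$ and, if $W\ne\{0\}$, the vectors $2q$ with $q$ in a finite $1$-net of the unit sphere of $W$. Then

$$[x]\le\max_{v\in D}\langle v,x\rangle\le2[x].$$

Before the first query, impose (4.2) with $\beta=14w$ for each $v\in D$. From now on, Proposition 1(a) gives

$$g(x)\le0\ \Longrightarrow\ h(x)\ge[x]-14w. \tag{4.4}$$

Each query will use one new index from $\{1,\dots,n\}$. Put $\beta_k=kw/n$. For $k<n$, we arrange that the $k$-th point $y^k$ recorded in the stage satisfies

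$$h(y^k)>|\langle e_l,y^k\rangle|-\beta_{k+1}\quad\text{for every index }l\text{ unused after query }k. \tag{4.5}$$

Let $x$ be the $k$-th query, and let $p=\ell_g(x)$ for the current $g$. Use an index $i$ that maximizes $|\langle e_i,p\rangle|$ among the unused indices. Call the maximum $r$, and choose $s_i\in\{-1,1\}$ with $s_i\langle e_i,p\rangle=r$. Put $\tau=r-\beta_k-h(p)$.

*Case 1: $k<n$.* Since $\dim W>k$, there is a unit vector $q\in W$ orthogonal to $p,y^1,\dots,y^{k-1}$. Define

$$\chi_\pm=\langle s_ie_i\pm2q,\cdot\rangle-\beta_k-h.$$

These functions have the form (4.2), and by (4.5) they are negative at $y^1,\dots,y^{k-1}$. Impose $\chi_+$ and then $\chi_-$. By Proposition 1(c) and the continuity of projections, the new endpoint $y^k$ can be made arbitrarily close to

$$\tilde p=P_{\{\chi_-\le0\}}P_{\{\chi_+\le0\}}p.$$

We show that $h(\tilde p)\ge r-\beta_k$. Since $\chi_\pm(p)=\tau$, this is clear when $\tau\le0$. Suppose that $\tau>0$, and put

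$$a_\pm=-\nabla\chi_\pm=e_0/\sigma-s_ie_i\mp2q,\qquad A=\|a_\pm\|^2=\sigma^{-2}+5\ge105.$$

Then $\langle a_+,a_-\rangle=A-8$. The first projection is $p+(\tau/A)a_+$, and $\chi_-$ equals $8\tau/A$ there. Consequently,

$$\tilde p=p+\frac\tau A\Big(a_++\frac8Aa_-\Big).$$

Since $\chi_-(\tilde p)=0$,

$$h(\tilde p)+\beta_k=\langle s_ie_i-2q,\tilde p\rangle=r+\frac\tau A\Big(3-\frac{40}A\Big)\ge r.$$

Neither projection changes an unused coordinate, so $|\langle e_l,\tilde p\rangle|\le r$ for every unused $l$. As $\beta_{k+1}>\beta_k$, condition (4.5) holds when $y^k$ is close enough to $\tilde p$. In particular, $h(y^k)>-w$.

*Case 2: $k=n$.* Impose the single constraint $\chi=s_i\langle e_i,\cdot\rangle-w-h$, which is negative at $y^1,\dots,y^{n-1}$ by (4.5). Let $\tilde p=P_{\{\chi\le0\}}p$. If $\tau\le0$, then $h(\tilde p)\ge-w$. If $\tau>0$, then (4.4) gives

$$h(\tilde p)=h(p)+\frac{\tau}{1+\sigma^2}=\frac{\sigma^2h(p)+r-w}{1+\sigma^2}\ge-(14\sigma^2+1)w>-2w.$$

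So we can arrange that $h(y^n)>-2w$.

Together with (4.4), the two cases prove (4.3). On $K$, the constraints coming from $D$ are at most $10w-14w+3w=-w$. The others are at most $-4w+3w=-w$. This proves Claim 1.

**Claim 2.** *Any point $c'\in K$ can serve as the next centre.*

Primes will denote the objects of the next stage. We have $|c'-c|_*\le5w$, so $\|c'-c\|\le5\sqrt{2n}\,w$, as promised. Hence

$$\|e_0'-e_0\|\le2\|c'-c\|/\|c\|\le20\sqrt{2n}\,w.$$

Obtain the new basis by applying the planar rotation that takes $e_0$ to $e_0'$. It moves each unit vector by at most $\|e_0'-e_0\|$. Since $40nw=\sigma/50$, for all $v\in\mathbb R^d$ and $0\le i\le n$ we get

$$|\langle e_i'-e_i,v\rangle|\le20\sqrt{2n}\,w\,\|P_Vv\|\le\frac{\sigma}{50}\min\{|v|_*,|v|_*'\}. \tag{4.6}$$

In particular, $|v|_*\le2|v|_*'$.

If $|x-c'|_*'\le6w'$, it follows that $|x-c'|_*\le12w/200<w/5$. Each function (4.2) is $4$-Lipschitz for $|\cdot|_*$, so Claim 1 shows that $x\in S$. This gives (I1) for the next stage.

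Now let $y$ be recorded. Put $v=y-c'$ and $\eta=\langle e_0,v\rangle/\sigma=h(y)+3w$. By (4.3), $\eta\ge w$ and

$$[v]\le[y]+5w\le\eta+16w\le17\eta.$$

Thus $|v|_*\le17\eta$, and (4.6) yields

$$[y]'=[v]'\le18\eta,\qquad h'(y)=\frac{200}{\sigma}\langle e_0',v\rangle\ge200\Big(1-\frac{17}{50}\Big)\eta>3[y]'.$$

This is (I2) for the next stage, and Claim 2 follows.

**Claim 3.** *The point $c'\in K$ can be chosen so that*

$$\|\hat x^N-c'\|\ge\sqrt n\,w/10\qquad\text{for }jn\le N<jn+n. \tag{4.7}$$

These $n$ outputs are determined by the orbits already returned. The cube $K$ has $n$-dimensional volume $w^n$. A ball of radius $\sqrt n\,w/10$ meets its affine hull in a set of volume at most $(\sqrt{2\pi\mathrm e}\,w/10)^n<(w/2)^n$. Since $n2^{-n}<1$, the $n$ balls centred at these outputs do not cover $K$.

We choose $c'$ outside these balls and continue through all stages.

**Claim 4.** *The functions $\theta\circ g$ converge to a convex $C^\infty$ function $\varphi$ whose gradient flow has all the returned orbits. The centres converge to its minimum-norm minimizer.*

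Let $g_m$ be the current function after $m$ constraints. By requirement 3, the functions $\theta\circ g_m$ converge with all derivatives, uniformly on compact sets. Their limit $\varphi$ is smooth, convex and nonnegative. Each returned orbit solves $\dot x=-\nabla(\theta\circ g_m)(x)$ for all large $m$, and therefore solves $\dot x=-\nabla\varphi(x)$.

The sequence $g_m$ is nondecreasing, so $\{\varphi=0\}=\bigcap_m\{g_m\le0\}$. The centres form a Cauchy sequence, whose limit $x^*$ has $\frac12\le\|x^*\|\le1$. By (I1), each set $\{g_m\le0\}$ contains all but finitely many centres. Hence $\varphi(x^*)=0$ and $\Omega=\{\varphi=0\}$.

By (4.4), every $x\in\Omega$ satisfies $\langle e_0,x-c\rangle\ge-14\sigma w$ at every stage. Passing to the limit gives $\langle x^*,x-x^*\rangle\ge0$. Thus $x^*$ solves (1.1) for $f_0$, and Claim 4 is proved.

The method is deterministic, so on the flow of $\varphi$ it makes the same queries and gives the same outputs as in the construction. Given $N$, consider stage $j=\lfloor N/n\rfloor$. Summing the later moves of the centre, we obtain

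$$\|x^*-c'\|\le\frac{5\sqrt{2n}\,w}{199}\le\frac{\sqrt n\,w}{20}.$$

With (4.7), this gives

$$\|\hat x^N-x^*\|\ge\frac{\sqrt n\,w}{20}=\frac{200^{-j}}{4\cdot10^5\sqrt n},$$

which implies (4.1). □

*Remark 1.* The theorem remains true if the method also receives $\varphi$ and all its derivatives at every point of each queried orbit. Proposition 1(b) preserves these data, and so does the passage to the limit.

*Remark 2.* (a) The class $C^\infty$ cannot be replaced by the real analytic class. An analytic function that is constant on a segment is constant on the whole line, so the minimizers of an analytic convex function form an affine set. If $\Omega$ is affine, the inequalities $\|T_\infty x-p\|\le\|x-p\|$, $p\in\Omega$, force $x-T_\infty x$ to be orthogonal to $\Omega-\Omega$. Then $T_\infty=P_\Omega$, and the orbit of $0$ solves the problem for $f_0$. Both numerical examples in [9] have affine $\Omega$.

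(b) The condition $d\ge2$ is also needed. On the line, an orbit starting outside the interval $\Omega$ cannot pass its nearest endpoint, so again $T_\infty=P_\Omega$.

## 5 An algorithm attaining the bound

The algorithm below has two phases. The first is a resolvent form of Halpern's iteration [10], similar to (1.2). The second uses the same step to generate cuts for a Gaussian version of the centre-of-gravity method of Levin [12] and Newman [15].

**Algorithm 1.** (Budget of $N$ orbits)

**Step 0 (initialization).** Let $b^0$ be the equilibrium of $f$ on $\mathbb R^d$.

**Step 1 (averaging).** Use the recursion $b^k=J_{1/k}T_\infty b^{k-1}$. If $N<3d$, return $b^N$. Otherwise stop the recursion at $b^d$ and put

$$m=N-d,\qquad\rho=\exp\Big(\frac12-\frac{2m}{5d}\Big)<1,\qquad\mu=\frac{2\rho}d.$$

**Step 2 (cutting).** Let $\nu$ be the Gaussian measure with mean $b^d$ and covariance $d^{-2}I$, and let $C_0=\mathbb R^d$. For $k=1,\dots,m$, let $x^k$ be the barycentre of $\nu$ restricted to $C_{k-1}$, and put

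$$z^k=J_\mu T_\infty x^k,\qquad C_k=\{v\in C_{k-1}:\langle z^k-x^k,v-x^k\rangle\ge0\}.$$

**Step 3 (output).** Return the point of least norm in

$$Q=\big\{p:\ \|p-b^d\|^2\le1/d,\ \ (1+\mu)^2\|z^k-p\|^2\le\|x^k-p\|^2+\mu^2\ \ (1\le k\le m)\big\}.$$

Lemma 3 shows that every $C_k$ has positive measure, so Step 2 is well defined. The set $Q$ is closed and convex, and we shall see that it contains $x^*$.

**Lemma 5.** *Under Assumption 2.1, $\|b^0-x^*\|\le1$. Moreover, for all $x\in\mathbb R^d$ and $\mu>0$,*

$$(1+\mu)^2\|J_\mu T_\infty x-x^*\|^2\le\|x-x^*\|^2+\mu^2. \tag{5.1}$$

*Proof.* By (A1) and (A3), every $z$ satisfies

$$f(z,x^*)\le-\gamma\|z-x^*\|^2-\langle a^*,z-x^*\rangle. \tag{5.2}$$

For $z=b^0$ the left side is nonnegative, which gives the first assertion.

Now let $y=T_\infty x$ and $z=J_\mu y$. Test the inequality defining $z$ at $x^*$ and use (5.2) to get

$$(1+\mu)\|z-x^*\|^2\le\langle y-x^*-\mu a^*/\gamma,\ z-x^*\rangle.$$

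Since $y\in\Omega$, we have $\langle a^*,y-x^*\rangle\ge0$. Therefore

$$\|y-x^*-\mu a^*/\gamma\|^2\le\|y-x^*\|^2+\mu^2\le\|x-x^*\|^2+\mu^2,$$

and the Cauchy–Schwarz inequality gives (5.1). □

**Theorem 2.** *Under Assumption 2.1, the error of Algorithm 1 is at most $(N+1)^{-1/2}$ if $N<3d$, and at most $5d^{-1/2}\exp(-N/(5d))$ if $N\ge3d$.*

*Proof.* Lemma 5 and induction give $\|b^k-x^*\|^2\le1/(k+1)$, because

$$\frac{1/k+1/k^2}{(1+1/k)^2}=\frac1{k+1}.$$

This settles the case $N<3d$. For $N\ge3d$, it shows together with (5.1) that $x^*\in Q$. We prove that $\operatorname{diam}Q\le2\sqrt\mu$.

Suppose that $p,p'\in Q$ and $\|p-p'\|^2\ge4\mu$. Let $\bar p$ be their midpoint. The quadratic function

$$v\mapsto(1+\mu)^2\|z^k-v\|^2-\|x^k-v\|^2$$

has leading term $(2\mu+\mu^2)\|v\|^2$ and is at most $\mu^2$ at $p$ and $p'$. Its value at $\bar p$ is therefore at most $\mu^2-(2\mu+\mu^2)\mu\le-\mu^2$. It follows that

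$$2\langle z^k-x^k,\bar p-x^k\rangle\ge\|z^k-x^k\|^2+\mu^2.$$

Thus $z^k\ne x^k$, and the unit vectors $a_k=(z^k-x^k)/\|z^k-x^k\|$ satisfy $\langle a_k,\bar p-x^k\rangle\ge\mu$. Consequently,

$$C_m\supset\bar p+\frac\rho dM,\qquad M:=\{v:|\langle a_k,v\rangle|\le2\ \ (1\le k\le m)\}.$$

Let $Z$ be a standard Gaussian vector. For every $\zeta\in\mathbb R^d$,

$$\mathbb P(Z\in\zeta+\rho M)\ge\mathrm e^{-\|\zeta\|^2/2}\,\mathbb P(Z\in\rho M)\ge\mathrm e^{-\|\zeta\|^2/2}\rho^d\,\mathbb P(Z\in M).$$

The first inequality uses the symmetry of $M$ and $\cosh\ge1$. The second follows by a change of variables, since $\rho\le1$.

Take $\zeta=d(\bar p-b^d)$, so that $\|\zeta\|^2\le d$. Lemma 4 gives

$$\nu(C_m)\ge\mathrm e^{-d/2}\rho^d\,0.95^m=(0.95\,\mathrm e^{-2/5})^m>0.636^m.$$

On the other hand, Lemma 3, applied to the discarded half-spaces, gives $\nu(C_m)\le(1-1/\mathrm e)^m<0.633^m$. This is a contradiction.

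The error is therefore at most

$$2\sqrt\mu=\sqrt{8/d}\,\exp\Big(\frac9{20}-\frac N{5d}\Big)\le\frac5{\sqrt d}\exp\Big(-\frac N{5d}\Big).\qquad\square$$

**Corollary 1.** *The estimates (1.3) hold for all $d\ge2$ and $N\ge0$. For $0<\varepsilon<10^{-6}$, the least $N$ with $E(N,d)\le\varepsilon$ equals*

$$d\ln\Big(1+\frac1{d\varepsilon^2}\Big)$$

*up to positive absolute constant factors.*

*Proof.* Theorem 2 gives the upper bound in (1.3); for $N<3d$, note that $5\mathrm e^{-3/5}>1$.

Put $n_d=\max\{1,\lfloor(d-1)/2\rfloor\}$, so that $d/4\le n_d\le d$. Apply Theorem 1 with $n=\min\{N+1,n_d\}$. Since $\lfloor N/n\rfloor\le4N/d$ and $4\ln200<22$, the lower bound in (1.3) follows.

Suppose that $E(N,d)\le\varepsilon<10^{-6}$. Then $N\ge1$. With $s=N/d$ and $B=2\cdot10^{12}$, the lower bound gives

$$1+\frac1{d\varepsilon^2}\le1+Bs\,\mathrm e^{44s}\le\mathrm e^{(B+44)s}.$$

This is the required lower estimate for $N$.

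Conversely, by Theorem 2 it suffices to take $N=\lfloor\varepsilon^{-2}\rfloor$ if $d\varepsilon^2\ge1$, and $N=\lceil5d\ln(5/(\varepsilon\sqrt d))\rceil$ otherwise. Both numbers have the stated order. □

**Corollary 2.** *Let $d\ge2$. There is an orbit method which, on every problem satisfying Assumption 2.1, achieves*

$$\|\hat x^N-x^*\|\le5\exp(-N/(20d))\qquad\text{for all }N\ge0.$$

*For every orbit method there is such a problem, given by $f_0$ and a $C^\infty$ convex gradient flow, on which*

$$\|\hat x^N-x^*\|\ge10^{-6}d^{-1/2}\exp(-22N/d)\qquad\text{for all }N\ge0.$$

*Proof.* Put $\hat x^0=b^0$. Run Algorithm 1 with budgets $1,2,4,\dots$, and always announce the result of the last completed run. After $N\ge1$ orbits, that run had budget greater than $N/4$, so Theorem 2 gives the first assertion. The second is Theorem 1 with $n=n_d$. □

## 6 Conclusions

We have determined, up to absolute constants, how many complete orbits a deterministic method needs for the normalized problem (1.1) in $\mathbb R^d$, $d\ge2$. This has three consequences for the approach of [9].

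1. Orbits contain enough information for linear convergence, without any Lipschitz-type condition on $f$.
2. The best convergence factor is $\exp(-\Theta(1/d))$. No deterministic choice of step sizes, averaging times or extrapolation removes the dependence on the dimension.
3. Computing a single metric projection to accuracy $\varepsilon$ can require of order $d\ln(1+1/(d\varepsilon^2))$ orbits, even for a smooth convex gradient flow.

Algorithm 1 is optimal in the number of orbits only. It uses exact ergodic limits, resolvents and barycentres, and we make no claim about its running time. The constants in (1.3) have not been optimized, and our lower bound does not cover randomized methods.

## References

[1] J.-B. Baillon and H. Brezis. Une remarque sur le comportement asymptotique des semigroupes non linéaires. *Houston J. Math.*, **2**:5–7, 1976.

[2] P. Barros, R. Behling, V. Guigues and L.-R. Santos. New operator designs for Halpern iterations with explicit rates under Hölder error bounds. arXiv:2601.14451, 2026.

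[3] E. Blum and W. Oettli. From optimization and variational inequalities to equilibrium problems. *Math. Student*, **63**:123–145, 1994.

[4] J. Bolte and E. Pauwels. Curiosities and counterexamples in smooth convex optimization. *Math. Program.*, **195**:553–603, 2022.

[5] P.L. Combettes and S.A. Hirstoaga. Equilibrium programming in Hilbert spaces. *J. Nonlinear Convex Anal.*, **6**:117–136, 2005.

[6] J.-P. Demailly. *Complex Analytic and Differential Geometry*, Chapter I, §5. Institut Fourier, Grenoble, 2012.

[7] B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific J. Math.*, **10**:1257–1261, 1960.

[8] T.N. Hai. Contraction of the proximal mapping and applications to the equilibrium problem. *Optimization*, **66**(3):381–396, 2017.

[9] T.N. Hai and L.Q. Thuy. Contraction-mapping algorithm for the equilibrium problem over the fixed point set of a nonexpansive semigroup. *Math. Model. Anal.*, **24**(1):43–61, 2019.

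[10] B. Halpern. Fixed points of nonexpanding maps. *Bull. Amer. Math. Soc.*, **73**:957–961, 1967.

[11] H. Iiduka and I. Yamada. A subgradient-type method for the equilibrium problem over the fixed point set and its applications. *Optimization*, **58**(2):251–261, 2009.

[12] A.Yu. Levin. On an algorithm for the minimization of convex functions. *Soviet Math. Dokl.*, **6**:286–290, 1965.

[13] L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms*, **30**:307–358, 2007.

[14] A.S. Nemirovski and D.B. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, New York, 1983.

[15] D.J. Newman. Location of the maximum on unimodal surfaces. *J. ACM*, **12**:395–398, 1965.

[16] J. Park and E.K. Ryu. Exact optimal accelerated complexity for fixed-point iterations. In *Proceedings of the 39th International Conference on Machine Learning*, 2022.

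[17] Z. Šidák. Rectangular confidence regions for the means of multivariate normal distributions. *J. Amer. Statist. Assoc.*, **62**:626–633, 1967.

[18] H. Zhang, L. Chen, J. Xu and J. Zhang. Functionally constrained algorithm solves convex simple bilevel problems. arXiv:2409.06530, 2024.
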